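# A Sharp Threshold on the Difference Radius for Distributed Zeroth-order Robust Phase Retrieval with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine when a distributed zeroth-order algorithm with orthogonal random directions finds the global solution of robust phase retrieval, a nonsmooth weakly convex problem. A network holds $n$ real Gaussian intensity measurements of a unit vector in $\mathbb R^m$, and an adversary rewrites a small fraction $p$ of them. Both $m$ and $n/m$ exceed a large constant, and $n$ is at most exponential in a small multiple of $m$. The outcome is decided by the radius $h$ of the finite differences. The threshold is $h^*(p)\approx0.487\,p\ln^{3/2}(1/p)$, and it is sharp, including its constant, as $p\to0$. If $h$ starts above the threshold and below a small constant, a dithered central-difference algorithm reaches the signal from all initial points in a prescribed ball and then converges linearly. For a fixed network and clipped measurements, each agent uses a nearly linear number of function values. If the radii stay below the threshold, there are a corruption and a ball of initial points that trap the algorithm for all small step sizes. The same instance traps the distributed subgradient method.**

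## I. Introduction

Networks of sensors and learning agents often minimize a sum of local costs that are nonsmooth, nonconvex, and accessible only through their values. Weak convexity is the usual framework for such costs, and progress is measured by the gradient of the Moreau envelope [3]. For the distributed subgradient method, [2] proved a rate for this measure, together with local linear convergence on sharp problems. Wang, Fan, and Cheng [1] replaced subgradients by finite differences along the orthogonal directions of [4], and obtained the same stationarity rate for smooth costs.

The experiment of [1] goes beyond that theory. It concerns robust phase retrieval, which is nonsmooth, and it measures the distance to the optimal set. A stationarity bound does not control this distance, because the population objective has a whole sphere of nonoptimal critical points [7]. These points are saddles, but the benign population geometry does not transfer to the empirical objective [8].

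Exact recovery with outliers is known from a spectral initialization [6], which needs direct access to the data. For smooth losses without outliers, random initialization is enough [10], [11]. The closest work is by Zheng and Xue [9]. They smooth the absolute value by convolution, show that the resulting landscape is benign away from the signal when the corruption is small, and prove a local rate for noiseless data. The idea that zeroth-order smoothing removes shallow local minima appears in [12], where the empirical and population objectives must agree to order $1/m$. A constant fraction of outliers violates that condition.

This paper asks how the difference radius must be chosen for the method of [1] to find the optimal solution. Let $\varrho_0\approx0.4416$ solve $\arctan\varrho+\varrho/(1+\varrho^2)=\pi/4$, and define

$$h^*(p)=\frac{\sqrt\pi\,(1+\varrho_0^2)^2}{3\sqrt3}\;p\ln^{3/2}\frac1p. \tag{1}$$

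For real Gaussian measurements, a unit signal, small $p$, and large $m$ and $n/m$, our contributions are the following.

1) For $(1+\eta)h^*(p)\le h\le h_0$, we prove recovery from every initialization in a prescribed ball and against every corruption of $pn$ measurements (Theorem 1). The sample size $n=O(m)$ has the optimal order. On a fixed network with clipped measurements, each agent needs $\widetilde O(m\ln(1/\varepsilon))$ function values for accuracy $\varepsilon$. Our algorithm differs from that of [1] in its central differences, uniform directions, dither, and schedule.

2) We construct one corruption that traps the algorithm from a ball of initial points, for all radii at most $(1-\eta)h^*(p)$ and all small step sizes (Theorem 2). Exact subgradients are included. A more accurate gradient estimate can therefore turn success into failure. To our knowledge, no such threshold was known.

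**TABLE I. Related works on weakly convex optimization and phase retrieval**

| Works | Information | Distributed | Start | Guarantee |
|---|---|---|---|---|
| [1] | values of smooth costs | yes | arbitrary | stationarity |
| [2] | subgradients | yes | near a sharp minimum | linear rate |
| [6] | data, with outliers | no | spectral | recovery |
| [10], [11] | smooth gradients, no outliers | no | random | recovery |
| [9] | smoothed loss, with outliers | no | not applicable | benign landscape |
| This work | values, with outliers | yes | arbitrary in a ball | recovery and sharp threshold |

Section II collects preliminaries and Section III states the problem. Section IV presents the algorithm and both sides of the threshold, and Section V concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(x,r)$ for a closed ball, and $t_+=\max\{t,0\}$. The average of a function $f$ over $B(x,h)$ is $f_h(x)$, and $f_0=f$. Positive constants $c,C$ may change between lines. They never depend on the dimension, the sample size, the network, or the number of directions.

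Standard concentration bounds are taken from [18]. We also use the following form of [17, Theorem 2.1]. Let $\zeta_k$ be martingale differences in a Euclidean space with $\mathbb E[\exp(\|\zeta_k\|^2/s_k^2)\mid\mathcal F_k]\le2$ for deterministic $s_k$. Then, for $\iota\ge1$ and an absolute $C$,

$$\mathbb P\Big\{\big\|\textstyle\sum_k\zeta_k\big\|>C\big(\iota\sum_ks_k^2\big)^{1/2}\Big\}\le e^{-\iota}. \tag{2}$$

### B. Graph theory

The $N$ agents communicate through deterministic weight matrices $W(k)=[w_{ij}(k)]$. Put $J=\mathbf 1\mathbf 1^\top/N$.

*Assumption 1:* Each $W(k)$ is doubly stochastic. There is an integer $\chi\ge1$ such that $\|\Phi-J\|\le1/(2\sqrt N)$ for every product $\Phi$ of $\chi$ consecutive matrices.

This holds for uniformly jointly connected graphs whose edge weights and self-weights are bounded below [19]. The map $\Phi\mapsto\Phi-J$ is multiplicative. Hence a product of $j\ge0$ consecutive matrices satisfies

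$$\|\Phi-J\|\le2^{1-\lfloor j/\chi\rfloor} \tag{3}$$

in both the spectral norm and the maximum row-sum norm.

## III. Problem Formulation

Agent $i$ holds a set $I_i$ of $d$ measurements, and $n=Nd$. The network solves

$$\min_{x\in\mathcal X}f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\frac1d\sum_{j\in I_i}\ell_j(\langle a_j,x\rangle),\qquad \ell_j(z)=|z^2-b_j|. \tag{4}$$

*Assumption 2:* The $a_j$ are independent $\mathcal N(0,I_m)$ vectors, and the signal $\tilde x$ is a fixed unit vector. For a fixed $R\ge2$, the closed convex set $\mathcal X$ contains $\mathcal B=B(0,R+2)$.

Put $y_j=\langle a_j,\tilde x\rangle$ and $L=\ln(1/p)$. A *$p$-corruption* is a vector $b\ge0$ with $b_j=y_j^2$ outside a set $S$ of at most $pn$ indices. It may depend on the $a_j$, the signal, and the initial points. Nothing is lost by taking $b\ge0$, since a negative $b_j$ gives the same loss as $b_j=0$ up to a constant.

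A statement holds *with high probability* if there is $C_2$ such that its probability over the $a_j$ is at least $1-C_2/m$ whenever $C_2m\le n\le e^{m/C_2}$. The constant $C_2$ may depend on fixed parameters such as $R,\eta,p,h$.

Let $A$ have rows $a_j^\top$, and let $A_i$ be the block of agent $i$. With high probability,

$$\|A\|^2\le2n,\qquad\|A_i\|^2\le\kappa d,\qquad\tfrac12\sqrt m\le\|a_j\|\le2\sqrt m,\qquad\text{where }\kappa=2+8m/d. \tag{5}$$

We assume (5) from now on. Note that $\kappa\le10$ if $d\ge m$, and $\kappa\le2+8N$ if $n\ge m$.

Let $\Lambda\ge2+8\max_j\sqrt{b_j}$. Each $\ell_j(z)+z^2$ is convex, and almost everywhere

$$|\ell_j'(z)|\le2|z|,\qquad|\ell_j'(z)-\ell_j'(z')|\le\Lambda(1+|z-z'|). \tag{6}$$

In particular, $f$ is $4\rho$-Lipschitz and $f_i$ is $2\kappa\rho$-Lipschitz on $B(0,\rho)$.

In high dimension, averaging over a ball acts on each loss like a Gaussian convolution. With $Z_0\sim\mathcal N(0,1)$ and $a\sim\mathcal N(0,I_m)$, define

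$$\ell(z;b,h)=\mathbb E|(z+hZ_0)^2-b|,\qquad F_h(x)=\mathbb E\,\ell(\langle a,x\rangle;\langle a,\tilde x\rangle^2,h).$$

Write $x=t\tilde x+x_\perp$ with $x_\perp\perp\tilde x$. Put

$$\mathcal R=\{x:t=0,\ \|x\|=\varrho_0\},\qquad\beta_0=\frac{16\varrho_0}{\pi(1+\varrho_0^2)^2}.$$

The next lemma adapts the population computations of [7], [8] to $h\ge0$.

*Lemma 1:* The following hold with constants independent of $m$.

1) For every $\varsigma>0$ there is $c>0$ such that $\|\nabla F_h(x)\|\ge c$ whenever $h\le c$ and $x\in\mathcal B$ is at distance at least $\varsigma$ from $\{0,\pm\tilde x\}\cup\mathcal R$.

2) Near $\mathcal R$, we have $\nabla F_h=\nabla F_0+O(h^2)$ and, with $\bar u=x_\perp/\|x_\perp\|$,
$$\nabla^2F_h(x)=\beta_0(\bar u\bar u^\top-\tilde x\tilde x^\top)+O(\operatorname{dist}(x,\mathcal R)+h).$$

3) Near the origin, $\nabla^2F_h(x)=-2I+O(\|x\|+h)$. Moreover, $\nabla F_h(0)=0$ and $\nabla^2F_h(0)=\lambda I+\beta(I-\tilde x\tilde x^\top)$, where $\beta\ge4h$ if $h\le1/4$.

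4) If $\|x\|\ge2$, then $\langle\nabla F_h(x),x\rangle\ge3$.

Weak convexity controls the effect of disagreement between the agents.

*Lemma 2:* Let $h\in[0,1]$ and $x,x',v_1,\dots,v_N\in\mathcal B$, with $\|v_i-x\|\le\Delta\le1$. Let $s_i=\nabla f_{i,h}(v_i)$, or any subgradient if $h=0$. Then

$$\Big\langle\frac1N\sum_is_i,\,x-x'\Big\rangle\ge f_h(x)-f_h(x')-4\|x-x'\|^2-C\kappa\Delta. \tag{7}$$

## IV. Main Results

### A. Zeroth-order Algorithm Design

Fix $1\le l\le m$, radii $h_k\in(0,1]$, and deterministic steps $0\le\alpha_k\le\alpha\le1$. The agents start at arbitrary points of $B(0,R)$ and perform $\chi\lceil\log_2(2R/\alpha)\rceil$ rounds of plain averaging. They then reset $k=0$ and iterate

$$\begin{cases}
v_{i,k}=\sum_{j=1}^Nw_{ij}(k)x_{j,k},\\[1mm]
g_{i,k}=\dfrac ml\displaystyle\sum_{j=1}^l\frac{f_i(v_{i,k}+h_ku_{i,k}^{(j)})-f_i(v_{i,k}-h_ku_{i,k}^{(j)})}{2h_k}\,u_{i,k}^{(j)},\\[3mm]
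x_{i,k+1}=\operatorname{Proj}_{\mathcal X}\{v_{i,k}-\alpha_k(g_{i,k}+\xi_{i,k})\}.
\end{cases} \tag{8}$$

*Assumption 3:* The directions $u_{i,k}^{(1)},\dots,u_{i,k}^{(l)}$ are orthonormal, and each is uniform on the unit sphere. The dither $\xi_{i,k}$ has law $\mathcal N(0,I_m/m)$. All frames and dithers are independent of each other, of the data, and of the initial points.

*Remark 1:* In the notation of [1], the columns of $P_{i,k}$ are $\sqrt{m/l}\,u_{i,k}^{(j)}$ and the difference factor is $h_k\sqrt{l/m}$. Central differences along uniform frames were studied in [5]. Without the dither, the origin would be a fixed point of (8), because each $f_i$ is even.

Write $g_i(x)$ for the estimator at the point $x$ with radius $h$.

*Lemma 3:* Let $h\in(0,1]$, $K=9\kappa\Lambda/h$, and $G=C\kappa\sqrt{m/l}$ with $C=C(R)$ large.

1) $\mathbb Eg_i(x)=\nabla f_{i,h}(x)$, and $\mathbb E\exp(\|g_i(x)\|^2/G^2)\le2$ for $x\in\mathcal B$.

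2) The gradient $\nabla f_{i,h}$ is $K$-Lipschitz on $\mathbb R^m$. If the same frame is used at $x$ and $x'$, then
$$\mathbb E\|g_i(x)-g_i(x')\|^2\le\frac mlK^2\|x-x'\|^2.$$

*Remark 2:* For general Lipschitz costs, the squared bounds in part 2) carry another factor $m$. We remove it with a variance inequality on the sphere, and this makes the evaluation count nearly linear.

In both proofs below we analyze (8) without the projection and show that the iterates stay in $\mathcal B$. On that event the projection is inactive.

Let $\mathcal F_k$ be the history before iteration $k$, and let $\sigma$ be the first time an agent is outside $\mathcal B$. Define

$$\bar x_k=\frac1N\sum_ix_{i,k},\qquad\Delta_k=\max_i\|x_{i,k}-\bar x_k\|,$$

$$\bar\nabla_k=\frac1N\sum_i\mathbb E[g_{i,k}\mid\mathcal F_k],\qquad\zeta_k=\frac1N\sum_i(g_{i,k}+\xi_{i,k})-\bar\nabla_k.$$

Then $\bar x_{k+1}=\bar x_k-\alpha_k(\bar\nabla_k+\zeta_k)$, and $\Delta_0\le\alpha$ by (3). After enlarging $G$ by a constant factor, the exponential bound of Lemma 3 holds conditionally for $g_{i,k}+\xi_{i,k}$ and for $\zeta_k$ when $k<\sigma$.

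Given a horizon $k_2$ and $\iota\ge1$, let $\mathcal E$ be the event that $\|g_{i,k}+\xi_{i,k}\|\le G\sqrt\iota$ for all $i$ and all $k<\min\{\sigma,k_2\}$. It fails with probability at most $2Nk_2e^{-\iota}$. On $\mathcal E$, for $k\le\min\{\sigma,k_2\}$, (3) gives

$$\Delta_k\le2^{1-\lfloor k/\chi\rfloor}\alpha+G\sqrt\iota\sum_{j<k}2^{1-\lfloor(k-1-j)/\chi\rfloor}\alpha_j\le C\chi G\sqrt\iota\,\alpha. \tag{9}$$

### B. Convergence Analysis above the Threshold

For $\varepsilon,\delta\in(0,1/2)$ and constants $C_0,C_1$, we use the schedule

$$\begin{gathered}
\iota=C_0\ln\frac{mN\chi\Lambda\ln(e/\varepsilon)}\delta,\qquad\alpha=\frac l{C_0\,m\chi(\kappa\Lambda)^4\iota^3},\\
k_1=\lceil C_1\iota^2/\alpha\rceil,\qquad k_2=k_1+\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil,\\
q_k=(1-\alpha)^{(k-k_1)_+},\qquad\alpha_k=\alpha q_k,\qquad h_k=hq_k.
\end{gathered} \tag{10}$$

The radius is held at $h$ until time $k_1$. It then decays geometrically together with the step, as in subgradient methods for sharp problems [20].

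We have $f_h(x)=\frac1n\sum_j\ell_{j,h}(\langle a_j,x\rangle)$, where $\ell_{j,h}$ is a one-dimensional convolution of $\ell_j$. Since the agents query different points, we need the Hessian with decoupled arguments,

$$H(z)=\frac1n\sum_j\ell_{j,h}''(z_j)a_ja_j^\top,\qquad z\in\mathbb R^n.$$

Put $r=1/64$.

*Lemma 4:* There is $h_0=h_0(R)>0$, and for each $\eta\in(0,1]$ there is $p_0=p_0(R,\eta)>0$, with the following property. If $0<p\le p_0$ and $(1+\eta)h^*(p)\le h\le h_0$, then there is $\gamma\in(0,1)$ such that, with high probability, every $p$-corruption satisfies:

1) $\langle\nabla f_h(x),x\rangle\ge1$ for $R\le\|x\|\le R+1$.

2) $f(x)-f(\tilde x)\ge\frac14\|x-\tilde x\|\|x+\tilde x\|$ for all $x$.

3) For each $x\in\mathcal B$ at distance more than $r$ from $\pm\tilde x$, either $\|\nabla f_h\|\ge\gamma$ on $B(x,\gamma)$, or there is $\mu\ge0$ such that
$$\tilde x^\top H(z)\tilde x\le-\mu-\gamma,\qquad v^\top H(z)v\ge-\mu\|v\|^2\quad(v\perp\tilde x) \tag{11}$$
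whenever $\|z-Ax\|\le2\gamma\sqrt n$.

We may assume $h_0\le r^2/200$.

***Theorem 1:*** *Let Assumptions 1–3 hold, let $\eta\in(0,1]$, and let $0<p\le p_0$ and $(1+\eta)h^*(p)\le h\le h_0$. There are $C_0,C_1$, depending only on $R,\eta,p,h$, such that the following holds with high probability. For every $p$-corruption and all initial points in $B(0,R)$, algorithm (8) with schedule (10) satisfies, with probability at least $1-\delta$,*

$$\max_i\|x_{i,k}-x^\circ\|\le(1-\alpha)^{k-k_1}\qquad(k_1\le k\le k_2)$$

*for one $x^\circ\in\{\tilde x,-\tilde x\}$. In particular, every agent has error at most $\varepsilon$ at time $k_2$.*

*Proof.* Fix data satisfying Lemma 4. Here $C$ may depend on $R,h,\gamma$, but not on $C_0,C_1$. We choose $C_1$ large and then $C_0$ large. This makes $\alpha\chi K^2$ as small as needed and ensures

$$8Nk_2e^{-\iota}\le\delta,\qquad\ln(16\sqrt{Nm}/\alpha)\le\iota.$$

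Since $\alpha\chi$ is small, the last bound in (9) holds with an additional factor $q_k$.

*Step 1: the first stage is an inexact gradient descent.* For $k<k_1$, define

$$M_0=0,\qquad M_{k+1}=(1-4\alpha K)M_k-\alpha\zeta_k,$$

and put $\hat x_k=\bar x_k-M_k$. Then $\hat x_{k+1}=\hat x_k-\alpha\bar\nabla_k+4\alpha KM_k$.

Apply (2) to the differences $\zeta_k\mathbf 1\{k<\sigma\}$ with their discount factors. Except with probability $k_1e^{-\iota}$, we get $\|M_k\|\le CG\sqrt{\alpha\iota}$ for all $k\le\min\{\sigma,k_1\}$. Call the intersection of this event with $\mathcal E$ the good event. On it, (9) and (10) give, for the same $k$,

$$K(\Delta_k+5\|M_k\|)\le\theta:=\frac C{\sqrt{C_0}\,\iota}. \tag{12}$$

Let $\sigma'$ be the first time at which (12) fails or an agent is outside $\mathcal B$. For $k<\min\{\sigma',k_1\}$, Lemma 3 yields

$$\|\hat x_{k+1}-\hat x_k+\alpha\nabla f_h(\hat x_k)\|\le\alpha\theta. \tag{13}$$

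These steps have length at most $C\alpha$. By Lemma 4, they do not increase $\|\hat x_k\|$ when it lies in $[R,R+1]$. Hence $\|\hat x_k\|\le R+1$ up to time $\min\{\sigma',k_1\}$. Together with (12), this shows that $\sigma'>k_1$ on the good event.

The descent lemma and (13) give

$$f_h(\hat x_{k+1})\le f_h(\hat x_k)-\tfrac\alpha2\|\nabla f_h(\hat x_k)\|^2+\tfrac\alpha2\theta^2.$$

The oscillation of $f_h$ on $\mathcal B$ is at most $C$, and $\alpha k_1\theta^2\le1$. Therefore, on the good event,

$$\alpha\sum_{k<k_1}\|\nabla f_h(\hat x_k)\|^2\le C. \tag{14}$$

*Step 2: escape from saddles.* Let $T=\lceil10\iota/(\alpha\gamma)\rceil$, and take $C_0$ so large that $\theta(1+\alpha T)\le\gamma/2$. Fix $s$ with $s+T\le k_1$. Condition on $\mathcal F_s$, and suppose that $s<\sigma'$ and that (11) holds at $\bar x_s$. We claim that the event

$$E=\{\sigma'\le s+T\}\cup\Big\{\max_{s\le k\le s+T}\|\hat x_k-\bar x_s\|>\gamma\Big\}$$

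has probability at least $1/4$. The proof combines the coupling idea of [13] with an invariant cone.

Consider a second run, marked by primes on its iterates, with the same randomness except that

$$\xi'_{i,s}=\xi_{i,s}+\tilde x/(4\sqrt{Nm})\qquad\text{for all }i.$$

The relative entropy of this shift is $1/32$. By Pinsker's inequality, the corresponding event $E'$ satisfies $\mathbb P(E')\le\mathbb P(E)+1/8$. It is thus enough to prove $\mathbb P(E\cup E')\ge3/4$.

For $k>s$, let $D_{i,k}=x_{i,k}-x'_{i,k}$. Let $\bar D_k$ be the mean of these differences, and put $\Xi_k^2=\frac1N\sum_i\|D_{i,k}-\bar D_k\|^2$. Define

$$V_{s+1}=0,\qquad V_{k+1}=(1-4\alpha K)V_k-\alpha(\zeta_k-\zeta'_k),\qquad Y_k=\bar D_k-V_k.$$

Initially $\Xi_{s+1}=0$ and $Y_{s+1}=\alpha\tilde x/(4\sqrt{Nm})$. The vector $Y_{k+1}$ is $\mathcal F_k$-measurable. With

$$H_k=\frac1N\sum_i\int_0^1\nabla^2f_{i,h}\big(v'_{i,k}+t(v_{i,k}-v'_{i,k})\big)\,dt,$$

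the bound $\|\nabla^2f_{i,h}\|\le K$ gives

$$\|Y_{k+1}-Y_k+\alpha H_kY_k\|\le\alpha K(\Xi_k+5\|V_k\|). \tag{15}$$

Let $\tau$ be the first $k>s$ with $K(\Xi_k+5\|V_k\|)>\gamma\|Y_k\|/8$. For $s<k<\tau$ we have $\|Y_{k+1}-Y_k\|\le2\alpha K\|Y_k\|$. For these $k$, put

$$X_k^2=\frac1{N\|Y_k\|^2}\sum_i\|g_{i,k}-g'_{i,k}\|^2.$$

The root mean square of $v_{i,k}-v'_{i,k}$ is at most $2\|Y_k\|$. Lemma 3 therefore gives $\mathbb E[X_k^2\mid\mathcal F_k]\le4K^2m/l$. The dithers cancel in $\zeta_k-\zeta'_k$, so

$$\mathbb E\Big[\frac{\|V_{k+1}\|^2}{\|Y_{k+1}\|^2}\,\Big|\,\mathcal F_k\Big]\le\frac{\|V_k\|^2}{\|Y_k\|^2}+16\alpha^2K^2\frac ml.$$

For $s<k\le\tau$, (3) and the Cauchy–Schwarz inequality give

$$\frac{\Xi_k}{\|Y_k\|}\le\alpha\sum_{j=s+1}^{k-1}\frac{2^{1-\lfloor(k-1-j)/\chi\rfloor}}{(1-2\alpha K)^{k-j}}X_j\le C\alpha\sqrt\chi\Big(\sum_{j=s+1}^{k-1}X_j^2\Big)^{1/2}.$$

Stop at $\min\{\tau,s+T\}$ and apply Markov's inequality. We obtain

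$$\mathbb P(\tau\le s+T)\le CK^4\chi\frac ml\alpha^2T\le\frac C{C_0\iota^2}\le\frac14.$$

Suppose now that $\tau>s+T$ and that neither $E$ nor $E'$ occurs. For $s<k<s+T$, let $z$ have blocks $A_iv_{i,k}$. By (5) and (12),

$$\|z-A\bar x_s\|\le(\theta+\sqrt2\gamma)\sqrt n\le2\gamma\sqrt n.$$

The same holds for the second run and for convex combinations. Thus $H_k$ satisfies (11).

Put $U=2\tilde x\tilde x^\top-I$ and $Q_k=\langle Y_k,UY_k\rangle$. Since $H_k$ is symmetric, the cross terms in $\langle UY_k,H_kY_k\rangle$ cancel. If $Q_k\ge0$, then

$$-\langle UY_k,H_kY_k\rangle\ge\gamma\langle Y_k,\tilde x\rangle^2+\mu Q_k\ge\tfrac\gamma2\|Y_k\|^2.$$

By (15), it follows that

$$Q_{k+1}\ge Q_k+\alpha\big(\gamma-\tfrac\gamma4-4\alpha K^2\big)\|Y_k\|^2\ge\big(1+\tfrac{\alpha\gamma}2\big)Q_k.$$

Since $Q_{s+1}=\alpha^2/(16Nm)$, the choice of $T$ forces $\|Y_{s+T}\|>4$. However, $\|\bar D_{s+T}\|\le2\gamma+2\theta\le3$ and $\|V_{s+T}\|\le\|Y_{s+T}\|/40$, which imply $\|Y_{s+T}\|<4$. This contradiction proves the claim.

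*Step 3: a neighborhood of the signal is reached.* Divide the first stage into $n_e=\lfloor k_1/T\rfloor\ge C_1\gamma\iota/20$ epochs of length $T$. Call the epoch starting at $s$ costly if

$$\alpha\sum_{k=s}^{s+T-1}\|\nabla f_h(\hat x_k)\|^2\ge\frac{\gamma^2}{4\alpha T}.$$

Suppose $\sigma'>s+T$. If $\hat x_k$ leaves $B(\bar x_s,\gamma)$ during the epoch, (13) gives $\alpha\sum_k\|\nabla f_h(\hat x_k)\|\ge\gamma/2$, and the epoch is costly by Cauchy–Schwarz. It is also costly if $\hat x_k$ stays in this ball and $\|\nabla f_h\|\ge\gamma$ there.

By Lemma 4 and Step 2, with conditional probability at least $1/4$, one of the following occurs:

- $\sigma'\le s+T$;
- the epoch is costly;
- $\bar x_s$ is within $r$ of $\pm\tilde x$.

By Azuma's inequality, this happens in at least $n_e/8$ epochs, except with probability $e^{-n_e/32}\le e^{-\iota}$. On the good event the first case never occurs, and (14) allows at most $C\iota$ costly epochs. For large $C_1$, the third case must occur.

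*Step 4: linear convergence.* Let $s\le k_1$ be the first time at which $\bar x_s$ is within $r$ of some $x^\circ\in\{\pm\tilde x\}$. Put $e_k=\|\bar x_k-x^\circ\|/q_k$. Let $\tau'$ be the first $k\ge s$ with $e_k>2r$ or $k\ge\sigma$.

On $B(0,2)$ we have $|f_{h_k}-f|\le12h_k$. For $s\le k<\min\{\tau',k_2\}$, Lemmas 2 and 4 give, on $\mathcal E$,

$$\frac{\langle\bar\nabla_k,\bar x_k-x^\circ\rangle}{q_k}\ge\frac{e_k}4-4e_k^2-24h-C\theta\ge4e_k^2-24h-C\theta.$$

Expand $\|\bar x_{k+1}-x^\circ\|^2$. Using $h\le r^2/200$ and the smallness of $\theta$ and $\alpha G^2\iota$, we get

$$e_{k+1}^2\le(1-\alpha)e_k^2+\alpha r^2+\alpha\varphi_k,\qquad\varphi_k=-\frac{2q_k}{q_{k+1}^2}\langle\zeta_k,\bar x_k-x^\circ\rangle.$$

Set $\varphi_k=0$ outside $[s,\tau')$. These are martingale differences with sub-Gaussian parameter $CG$. Unrolling the recursion and applying (2) shows that, on $\mathcal E$ and except with probability $k_2e^{-\iota}$,

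$$e_k^2\le r^2+CG\sqrt{\alpha\iota}\le2r^2\qquad(s\le k\le\min\{\tau',k_2\}).$$

Also $\Delta_k\le rq_k$. Hence $\tau'>k_2$, and every agent has error at most $3rq_k$. The total failure probability is at most $5Nk_2e^{-\iota}\le\delta$. □

*Corollary 1:* In the setting of Theorem 1, suppose that every $b_j$ is clipped at $4\ln n$. Then each agent uses

$$O\big(m\chi\kappa^4(\ln n)^2\,\iota^3(\iota^2+\ln(1/\varepsilon))\big)$$

function values. Without clipping, outliers of arbitrary size are covered with $(\ln n)^2$ replaced by $m^2$.

*Proof.* The count is $2lk_2$. With probability at least $1-2/n$, clipping changes no clean measurement, and it gives $\Lambda=O(\sqrt{\ln n})$. Without clipping, lowering a larger $b_j$ to $4m(R+3)^2$ changes $f_i$ only by a constant on $B(0,R+3)$. Hence $\Lambda=O(\sqrt m)$ is always sufficient. □

*Remark 3:* Taking $\eta=1$, $h=h_0$, and one admissible $p$ gives constants that depend only on $R$. This single choice covers every smaller outlier fraction, including the noiseless objective of [1].

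### C. Trapping below the Threshold

An adversary can place the kinks of the corrupted losses at a saddle in $\mathcal R$. After smoothing, measurement $j$ adds curvature about $4|z_j|y_j^2/(\sqrt{2\pi}\,hn)$ along $\tilde x$, where $z_j=\langle a_j,x\rangle$. Formula (1) is the radius at which the best $pn$ measurements cancel the negative curvature $-\beta_0$.

*Lemma 5:* Fix $\eta\in(0,1)$, a unit vector $\bar u\perp\tilde x$, and $p>0$ sufficiently small depending on $\eta$. There is $x^\dagger=\varrho_1\bar u$ with $\varrho_1=\varrho_0+O(pL)$ such that, with high probability, some $p$-corruption with $b_j\le y_j^2$ satisfies

$$f_h(x^\dagger+\rho v)-f_h(x^\dagger+(\rho-p^2)v)\ge5p^4 \tag{16}$$

for all unit $v$, all $\rho\in[2p,3p]$, and all $h\in[0,(1-\eta)h^*(p)]$.

In the next theorem, $h_k=0$ means that $g_{i,k}$ is an exact subgradient.

***Theorem 2:*** *Let Assumptions 1–3 hold, and take $\eta$, $p$, $x^\dagger$, and the corruption from Lemma 5. There is $C_3=C_3(R,p)$ such that the following holds with high probability. Let $k_2\ge1$, $\delta\in(0,1/2)$, and $\iota=\ln(8Nk_2/\delta)$. Use any deterministic sequences with*

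$$0\le h_k\le(1-\eta)h^*(p),\qquad0\le\alpha_k\le\alpha\le\frac l{C_3\,m\chi\kappa^2\iota}.$$

*If the agents start in $B(x^\dagger,p)$, then with probability at least $1-\delta$ algorithm (8), with or without dither, keeps all of them in $B(x^\dagger,4p)$ up to time $k_2$. Their distance from $\pm\tilde x$ remains greater than $1$.*

*Proof.* Put $e_k=\|\bar x_k-x^\dagger\|$, and work on $\mathcal E$ before time $\min\{\sigma,k_2\}$. For large $C_3$, (9) makes $\kappa\Delta_k$ an arbitrarily small multiple of $p^4$. Moreover, $\bar x_k$ moves by at most $p/2$ per step, and $\alpha G^2\iota\le p^3$.

Suppose $2p\le e_k\le3p$. Apply (7) with $x=\bar x_k$ and $x'=\bar x_k-p^2v$, where $v=(\bar x_k-x^\dagger)/e_k$. By (16), $\langle\bar\nabla_k,v\rangle\ge p^2/2$. Consequently,

$$e_{k+1}^2\le e_k^2+\alpha_k(\varphi_k-p^3),\qquad\varphi_k=-2\langle\zeta_k,\bar x_k-x^\dagger\rangle\mathbf 1\{k<\sigma,\ e_k\le3p\}.$$

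The $\varphi_k$ are martingale differences with sub-Gaussian parameter $CG$. For $\vartheta=p^3/(C\alpha G^2)$ and each $s$, the process $\exp\big(\vartheta\sum_{j=s}^k\alpha_j(\varphi_j-p^3)\big)$ is therefore a supermartingale. By the maximal inequality, the sum ever reaches $p^2$ with probability at most $e^{-\vartheta p^2}\le e^{-\iota}$.

To exceed $3p$, the distance $e_k$ must pass through $[2p,3p]$ from a value at most $2.5p$. This increases $e_k^2$ by more than $p^2$. A union bound over $s$ shows that $e_k\le3p$ and $\Delta_k\le p$ up to time $\min\{\sigma,k_2\}$, except with probability $(2N+1)k_2e^{-\iota}\le\delta$. In particular $\sigma>k_2$.

Finally, $\|x^\dagger\pm\tilde x\|=(1+\varrho_1^2)^{1/2}>1+4p$ for small $p$. □

*Remark 4:* Schedule (10) meets the step condition of Theorem 2 when $C_0$ is large. The two theorems thus apply to the same data and the same initial points, and the radius decides the outcome. Theorem 2 concerns worst-case starts. It makes no claim about a random start drawn after the corruption.

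*Remark 5:* For the forward differences of [1] with uniform directions, Lemma 3 holds with $m^2/l$ in place of $m/l$ (Appendix C). The proofs use the estimator only through that lemma, so both theorems hold after the same replacement in the step size, with the same threshold. The rule in [1] that the squared difference factor is at most $\alpha_k$ gives $h_k^2\le\alpha_km/l$. For small steps, it falls on the trapping side.

## V. Conclusions

For Gaussian robust phase retrieval with a small fraction $p$ of adversarial outliers, we identified the difference radius that a distributed orthogonal-direction method needs in order to find the signal from arbitrary points of a prescribed ball. Above the threshold, linearly many measurements suffice. With clipping and a fixed network, so do nearly linearly many function values. Below it, small-step iterations can be trapped. The threshold is asymptotic in $p$, and we have not optimized the other constants or the powers of $\kappa$, $\Lambda$, and $\iota$. Complex measurements and quantized communication remain open.

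## Appendix

Unless stated otherwise, constants in the Appendix depend only on $R$.

### A. Proof of Lemma 1

Put $\varrho=(\|x_\perp\|^2+h^2)^{1/2}$, $s=t^2+\varrho^2-1$, and $\Omega=s^2+4\varrho^2$. Then $F_h(x)=\mathbb E|U_+U_-|$, where $U_\pm=\langle a,x\pm\tilde x\rangle+hZ_0$. These Gaussian variables have covariance $s$, and the product of their variances is $\Omega$.

Standard Gaussians with correlation $\rho$ satisfy $\mathbb E|UU'|=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)\ge\frac2\pi$. Hence

$$F_h(x)=\frac2\pi\Big(2\varrho+s\arctan\frac s{2\varrho}\Big).$$

Let $\Pi=I-\tilde x\tilde x^\top$. For $\varrho>0$, differentiation gives

$$\nabla F_h=\lambda x+\beta x_\perp,\qquad\nabla^2F_h=\lambda I+\beta\Big(\Pi-\frac{x_\perp x_\perp^\top}{\varrho^2}\Big)+2\beta\,\mathbf c\mathbf c^\top,$$

where

$$\lambda=\frac4\pi\Big(\arctan\frac s{2\varrho}+\frac{2s\varrho}\Omega\Big),\qquad\beta=\frac{16\varrho}{\pi\Omega},\qquad\mathbf c=\frac{2\varrho t\,\tilde x+(1+\varrho^2-t^2)x_\perp/\varrho}{\sqrt\Omega}.$$

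Here $\|\mathbf c\|\le1$. The functions $\lambda,\beta$ extend continuously to $\varrho=0$, $t\ne\pm1$, where $\lambda=\pm2$ and $\beta=0$. At $t=0$ we have $\Omega=(1+\varrho^2)^2$, $\mathbf c=x_\perp/\varrho$, and

$$\lambda+\beta=\frac8\pi\Big(\arctan\varrho+\frac\varrho{1+\varrho^2}-\frac\pi4\Big). \tag{17}$$

This expression has a positive derivative in $\varrho$ and vanishes at $\varrho_0$.

The quantity $\|\nabla F_h\|^2=\lambda^2t^2+(\lambda+\beta)^2\|x_\perp\|^2$ is continuous in $(t,\|x_\perp\|,h)$ away from $(\pm1,0,0)$. Suppose it vanishes at $h=0$. If $x_\perp=0$, then $t=0$. Otherwise $\lambda=-\beta\ne0$, so $t=0$ and $x\in\mathcal R$. Compactness in these three variables proves 1).

Parts 2) and 3) follow from the displayed formulas, which are smooth in $(x,h^2)$ near $\mathcal R$. If $\|x\|\ge2$, then $s/(2\varrho)\ge3/4$ and $\lambda\ge0.8$. This proves 4). □

### B. Proof of Lemma 2

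The function $f_{i,h}(x)+\|A_ix\|^2/d$ is convex. Therefore

$$\langle s_i,v_i-x'\rangle\ge f_{i,h}(v_i)-f_{i,h}(x')-\tfrac2d\|A_i(x-x')\|^2-2\kappa\Delta^2.$$

Replacing $v_i$ by $x$ in the inner product and in $f_{i,h}$ costs at most $C\kappa\Delta$. Averaging over $i$ and using (5) gives (7). □

### C. Proof of Lemma 3

Let $u$ be uniform on the sphere. The mean follows from the identity $\nabla f_{i,h}(x)=\frac mh\mathbb E[f_i(x+hu)u]$ of [14].

For the tail bound we argue as in [15]. The function $\phi(u)=(f_i(x+hu)-f_i(x-hu))/(2h)$ is odd and $C\kappa$-Lipschitz. Concentration on the sphere gives $\mathbb E\exp(cm\phi^2/\kappa^2)\le2$. By orthogonality, $\|g_i\|^2=\frac{m^2}l\cdot\frac1l\sum_j\phi(u^{(j)})^2$. Jensen's inequality completes 1).

For 2), let $\hat a_j=a_j/\|a_j\|$ for $j\in I_i$, and let $\Theta$ be their Gram matrix. We first prove

$$\operatorname{Var}\sum_j\psi_j(\langle\hat a_j,u\rangle)\le2\|\Theta\|\sum_j\operatorname{Var}\psi_j(\langle\hat a_j,u\rangle). \tag{18}$$

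This is a variance form of the spherical inequality of Carlen, Lieb, and Loss [16], here for a general family of directions.

Expand each summand in $L^2$-normalized zonal harmonics, and let $c_k$ be the vector of coefficients of degree $k$. By the Funk–Hecke formula, the left side of (18) is $\sum_{k\ge1}c_k^\top\Theta_kc_k$. Here $\Theta_k=[P_k(\Theta_{jj'})]$, and $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. Each $\Theta_k$ is positive semidefinite with unit diagonal. The recurrence

$$(2k+m-2)\,tP_k=(k+m-2)P_{k+1}+kP_{k-1}$$

and Schur's product theorem give $\Theta_{k+1}\preceq2\,\Theta\circ\Theta_k\preceq2\|\Theta\|I$. This proves (18).

Now put $\psi(u)=f_i(x+hu)-f_i(x'+hu)=\frac1d\sum_j\psi_j(\langle\hat a_j,u\rangle)$. Integrating (6) gives

$$|\psi_j(t)-\psi_j(0)|\le\Lambda(1+h\|a_j\||t|)\,|\langle a_j,x-x'\rangle|. \tag{19}$$

Thus $\operatorname{Var}\psi_j\le9\Lambda^2\langle a_j,x-x'\rangle^2$. Since $\|\Theta\|\le4\kappa d/m$, (18) yields

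$$\operatorname{Var}\psi\le72\kappa^2\Lambda^2\|x-x'\|^2/m.$$

Part 2) now follows from

$$\|\nabla f_{i,h}(x)-\nabla f_{i,h}(x')\|^2\le\frac m{h^2}\operatorname{Var}\psi,\qquad\mathbb E\|g_i(x)-g_i(x')\|^2\le\frac{m^2}{lh^2}\operatorname{Var}\psi.$$

For forward differences the mean is unchanged, and $\|g_i\|\le C\kappa m/\sqrt l$. Also, (19) gives $|\psi(u)-\psi(0)|\le2\kappa\Lambda\|x-x'\|$. These are the bounds used in Remark 5. □

### D. Two Approximation Tools

*Lemma 6:* Let $\phi(z,w,y)$ be continuous with $|\phi|\le Q:=C_\phi(1+z^2+w^2+y^4)$. Let $\mathcal S\subseteq\mathbb R^m$ be a fixed Borel set, and let $\nu>0$. There is $\gamma_0>0$ such that, with high probability,

$$\Big|\frac1n\sum_j\mathbf 1_{\mathcal S}(a_j)\phi(z_j,\langle a_j,v\rangle,y_j)-\mathbb E\,\mathbf 1_{\mathcal S}(a)\phi(\langle a,x\rangle,\langle a,v\rangle,\langle a,\tilde x\rangle)\Big|\le\nu$$

for all $x\in\mathcal B$, $\|v\|\le1$, and $\|z-Ax\|\le\gamma_0\sqrt n$.

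*Proof.* The statement holds for $Q$ with $\mathcal S=\mathbb R^m$. This follows from $\|A^\top A/n-I\|\le C\sqrt{m/n}$ and Chebyshev's inequality for $\sum_jy_j^4$.

Let $\psi$ be continuous with $0\le\psi\le2Q$. The Gaussian arguments have bounded variances. Hence there is a compactly supported Lipschitz function $0\le\psi_0\le\psi$ with $\mathbb E(\psi-\psi_0)$ arbitrarily small, uniformly in $x,v$.

Apply Hoeffding's inequality to $\mathbf 1_{\mathcal S}\psi_0$ on a fine net of pairs $(x,v)$, which has $e^{O(m)}$ points. Extend to all $x,v,z$ by the Lipschitz property and (5). This proves the lower half of the statement for $\mathbf 1_{\mathcal S}\psi$, with any tolerance.

Add these lower bounds for $\mathbf 1_{\mathcal S}(Q\pm\phi)$ and $\mathbf 1_{\mathcal S^c}Q$, and subtract the upper bound for $Q$. □

The second tool compares the two smoothing kernels. We have $\ell_{j,h}=\ell_j*\omega_j$, where

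$$\omega_j(t)\propto\big(1-t^2/(h^2\|a_j\|^2)\big)_+^{(m-1)/2}.$$

Let $\omega$ be the $\mathcal N(0,h^2)$ density. As $m\to\infty$ and $\|a_j\|^2/m\to1$, dominated convergence gives

$$\int(1+t^2)\big(|\omega_j-\omega|+|\omega_j'-\omega'|\big)\,dt\to0.$$

Fix $h,\nu'>0$. By (6), with high probability $\omega_j(0)\le(1+\nu')/(\sqrt{2\pi}h)$ and

$$|\ell_{j,h}^{(k)}(z)-\partial_z^k\ell(z;b_j,h)|\le\nu'(1+|z|),\qquad k=0,1,2, \tag{20}$$

for all $j$, $z$, and $b_j$. For $k=0$ this is uniform in $h\in[0,1]$, because $|\ell_j(z+ht)-\ell_j(z)|\le2|zt|+t^2$.

As a distribution, $\ell_j''=2\operatorname{sign}(z^2-b_j)+4\sqrt{b_j}\,(\delta_{\sqrt{b_j}}+\delta_{-\sqrt{b_j}})$. A symmetric unimodal density satisfies $|t|\omega_j(t)\le1/2$. For $z\ge0$, use $\sqrt{b_j}\le z+|z-\sqrt{b_j}|$ at the first atom and $\sqrt{b_j}\le z+\sqrt{b_j}$ at the second. By symmetry,

$$-2\le\ell_{j,h}''(z)\le6+4\omega_j(0)|z|,\qquad|\ell_{j,h}'(z)|\le C|z|. \tag{21}$$

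The last bound follows by integration from $0$ when $|z|\le h$, and from (6) otherwise. The Gaussian-smoothed loss satisfies (21) with $\omega$ in place of $\omega_j$.

### E. Proof of Lemma 4

*Sums over the corrupted set.* For $|S|\le pn$ and $\Gamma\ge0$,

$$\frac1n\sum_{j\in S}\psi_j\le p\Gamma+\frac1n\sum_j(\psi_j-\Gamma)_+.$$

If $w,y$ are independent standard Gaussians, then $X=(w^2+y^2)/2$ is standard exponential. Moreover, $w^2\le2X$ and $|w|y^2\le\frac2{3\sqrt3}(2X)^{3/2}$. Choose $\Gamma$ as the value of the relevant bound at $X=L$, and apply Lemma 6. For all unit $v$,

$$\frac1n\sum_S\langle a_j,v\rangle^2\le CpL,\qquad\frac1n\sum_S|y_j|^3\le CpL^{3/2}. \tag{22}$$

For all unit $v\perp\tilde x$,

$$\frac1n\sum_S|\langle a_j,v\rangle|y_j^2\le\frac2{3\sqrt3}\,p(2L)^{3/2}(1+C/L). \tag{23}$$

For part 2), put $\psi_j=|\langle a_j,x-\tilde x\rangle\langle a_j,x+\tilde x\rangle|$. Then

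$$f(x)-f(\tilde x)\ge\frac1n\sum_j\psi_j-\frac2n\sum_S\psi_j.$$

By Lemma 6, homogeneity, and (22), this is at least $(\frac12-CpL)\|x-\tilde x\|\|x+\tilde x\|$. This proves 2).

*Derivative estimates.* Fix $\nu>0$. We claim that, for some $\gamma_0>0$ and with high probability, the following hold for every $p$-corruption, $x\in\mathcal B$, unit $v$, and $\|z-Ax\|\le\gamma_0\sqrt n$:

$$\Big\|\frac1n\sum_j\ell'_{j,h}(z_j)a_j-\nabla F_h(x)\Big\|\le CpL\|x\|+\nu, \tag{24}$$

$$\tilde x^\top\big(H(z)-\nabla^2F_h(x)\big)\tilde x\le\frac{h^*(p)}h\Big(\beta_0\frac{\|x_\perp\|}{\varrho_0}\Big(1+\frac CL\Big)+C|t|\Big)+CpL+\nu, \tag{25}$$

$$v^\top\big(H(z)-\nabla^2F_h(x)\big)v\ge-p\Gamma-\mathbb E(\psi-\Gamma)_+-\nu. \tag{26}$$

In (26), $\Gamma\in\{16L,(ph)^{-1/2}\}$ and $\psi(z,w,y)=(\partial_z^2\ell(z;y^2,h)+2)w^2\ge0$. The expectation is taken at $(\langle a,x\rangle,\langle a,v\rangle,\langle a,\tilde x\rangle)$.

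Write $w_j=\langle a_j,v\rangle$. For clean data, (20) and Lemma 6 make the left sides of (24) and (25) arbitrarily small. By (21), a corrupted index changes the summand of (24) in the direction $v$ by at most $C|z_jw_j|$. Thus (22) proves (24).

A corrupted index raises the summand of (25) by at most $(8+4\omega_j(0)|z_j|)y_j^2$. Replacing $z$ by $Ax$ in this bound costs $O(\gamma_0/h)$ on average. Now (25) follows from (22), (23), and the identity

$$\frac4{\sqrt{2\pi}}\cdot\frac{2\varrho_0}{3\sqrt3}\,p(2L)^{3/2}=\beta_0h^*(p). \tag{27}$$

For (26), the terms $(\ell''_{j,h}(z_j)+2)w_j^2$ are nonnegative. Drop the corrupted terms and truncate the others at $\Gamma$. By (20) and $\min\{\psi',\Gamma\}\le\sqrt{\psi'\Gamma}$ for $\psi'\ge0$,

$$v^\top H(z)v+\frac2n\|Av\|^2\ge\frac1n\sum_j\min\{\psi(z_j,w_j,y_j),\Gamma\}-p\Gamma-\frac1n\sum_j\sqrt{\Gamma\nu'(1+|z_j|)}\,|w_j|.$$

The last term is $O(\sqrt{\Gamma\nu'})$. Since $\mathbb E\psi=v^\top\nabla^2F_h(x)v+2$, Lemma 6 proves (26).

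*Choice of constants.* Take $\varsigma\le r$ to be a small multiple of $\eta$. Next take $h_0\le\varsigma$ small, and then $p_0$ small. The parameters $\nu$ and $\gamma$ are chosen after $p$ and $h$.

Lemma 1 and (24) prove part 1). They also give the gradient alternative of part 3) at distance at least $\varsigma$ from $\{0\}\cup\mathcal R$, by taking $z=Ax'$ for $x'\in B(x,\gamma)$. Two regions remain.

*Near $\mathcal R$.* Here $\|x_\perp\|\ge1/4$ and $\|x\|\le1$. We have both

$$\partial_z^2\ell+2\le\frac{C(1+|z|)}h\qquad\text{and}\qquad\partial_z^2\ell+2\le4+4|y|\big(\omega(z-y)+\omega(z+y)\big).$$

In the expectation, $z=ty+\|x_\perp\|Z$ and $|w|\le|y|+|Z|+|Z'|$, where $y,Z,Z'$ are independent standard Gaussians. Multiply the two bounds and integrate first over $Z$. Its density is bounded even after multiplication by $(1+|Z|)^5$, so $\mathbb E\psi^2\le C/h$.

With $\Gamma=(ph)^{-1/2}$, the loss in (26) is therefore at most $C\sqrt{p/h}+\nu\le CL^{-3/4}+\nu$. Lemma 1 and (25) give

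$$\tilde x^\top H(z)\tilde x\le-\frac{\beta_0\eta}{1+\eta}+C\varsigma+\frac CL+\nu\le-\frac{\beta_0\eta}4.$$

For unit $v\perp\tilde x$, Lemma 1 and (26) give

$$v^\top H(z)v\ge-C\varsigma-CL^{-3/4}-\nu\ge-\frac{\beta_0\eta}8.$$

Thus (11) holds with $\mu=\beta_0\eta/8$.

*Near the origin.* At $x=0$, (21) gives $\psi\le8w^2$. With $\Gamma=16L$, the errors in (25) and (26) are at most $CpL+\nu$. This is at most $h$, since $pL\le Ch/\sqrt L$ and we may take $\nu\le h/2$. By Lemma 1, for $\|z\|\le\gamma_0\sqrt n$ and unit $v\perp\tilde x$,

$$\tilde x^\top H(z)\tilde x\le\lambda+h,\qquad v^\top H(z)v\ge\lambda+3h.$$

Hence (11) holds with $\mu=-\lambda-3h>0$ when $\|x\|\le\gamma_0/4$ and $\gamma\le\min\{h,\gamma_0/4\}$.

For $\gamma_0/4\le\|x\|\le\varsigma$, Lemma 1 gives $\|\nabla F_h(x)\|\ge\|x\|$. Apply (24) a second time, with tolerance $\gamma_0/16$. After decreasing $\gamma$, the gradient alternative holds there.

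So far $h_0$ depends on $\eta$. To remove this dependence, use the result for $\eta=1$ when $h\ge2h^*(p)$. Then decrease $p_0$ until $2h^*(p)$ is below the value of $h_0$ obtained for the given $\eta$. □

### F. Proof of Lemma 5

Throughout, $o(1)$ refers to $p\to0$ with $\eta$ fixed. Put $Z=\langle a,\bar u\rangle$ and $y=\langle a,\tilde x\rangle$, and define

$$\mathcal S=\{a:\ t_p\le|Z|\le t_p+1,\ \ \sqrt2t_p\le|y|\le\sqrt2t_p+1\}.$$

Choose $t_p$ so that $\mathbb P(\mathcal S)=(1-1/L)p$. Gaussian tail estimates give $t_p=(1+o(1))\sqrt{2L/3}$. With high probability, at most $pn$ of the $a_j$ lie in $\mathcal S$.

Let $m_2=\mathbb E[\mathbf 1_{\mathcal S}Z^2]=O(pL)$. By (17), there is $\varrho_1=\varrho_0+O(pL)$ such that $x^\dagger=\varrho_1\bar u$ satisfies

$$\nabla F_0(x^\dagger)=-2m_2x^\dagger. \tag{28}$$

Set $b_j=\langle a_j,x^\dagger\rangle^2$ when $a_j\in\mathcal S$, and leave the other measurements unchanged. The corresponding population objective is

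$$\Psi_h(x)=F_h(x)+\mathbb E\big[\mathbf 1_{\mathcal S}D(\langle a,x\rangle+hZ_0)\big],\qquad D(z)=|z^2-z_0^2|-|z^2-y^2|,$$

where $z_0=\varrho_1Z$.

On $\mathcal S$, both $|z_0|$ and $|y|-|z_0|$ are of order $t_p$, and $D'(z)=4z\mathbf 1\{|z_0|<|z|<|y|\}$. Considering $|u|\le ct_p$ and $|u|>ct_p$ separately, we find that almost everywhere

$$D'(z_0+u)=2z_0+2|z_0|\operatorname{sign}(u)+O(|u|).$$

Let $\rho\in[p,3p]$, $h\le\bar h=(1-\eta)h^*(p)$, and $w=\langle a,v\rangle$ for a unit vector $v$. By symmetry, $\mathbb E[\mathbf 1_{\mathcal S}z_0w]=m_2\langle x^\dagger,v\rangle$. Taking $u=\rho w+hZ_0$ gives

$$\frac d{d\rho}\Psi_h(x^\dagger+\rho v)=\langle\nabla F_h(x^\dagger+\rho v)+2m_2x^\dagger,v\rangle+I_h+O(p^2L^2), \tag{29}$$

where

$$I_h=2\varrho_1\mathbb E\Big[\mathbf 1_{\mathcal S}|Z|\,w\operatorname{erf}\Big(\frac{\rho w}{\sqrt2h}\Big)\Big].$$

At $h=0$, the error function is replaced by the sign.

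Put $v_1=\langle v,\tilde x\rangle$. By (28) and Lemma 1, the first term of (29) is at least $-\rho\beta_0v_1^2-O(p^2L^3)$.

The term $I_h$ is nonincreasing in $h$, so it is enough to bound $I_{\bar h}$. We use

$$u\operatorname{erf}(u/\sqrt2)\ge\sqrt{2/\pi}\,(u^2-u^4/6),\qquad\mathbb E[w^2\mid\mathcal S]\ge(2t_p^2-1)v_1^2+1.$$

Also $\mathbb E[w^4\mid\mathcal S]\le CL^2$ and $\rho^2L^2/\bar h^2=o(1)$. For small $p$, these bounds and (27) give

$$I_h\ge\frac{4\varrho_1t_p\,\rho\,\mathbb P(\mathcal S)}{\sqrt{2\pi}\,\bar h}\Big((2t_p^2-1)v_1^2+\frac12\Big)=\frac{1+o(1)}{1-\eta}\,\rho\beta_0\Big(v_1^2+\frac1{4t_p^2}\Big).$$

Therefore the derivative in (29) is at least $cp/L-O(p^2L^3)\ge6p^2$. Integrating over an interval of length $p^2$ proves (16) for $\Psi_h$, with $6p^4$ on the right.

It remains to pass from $\Psi_h$ to $f_h$. Apply Lemma 6 to $\ell(z;y^2,h)$ on $\mathcal S^c$, and to $\ell(z;w^2,h)$ on $\mathcal S$ with $v=x^\dagger$. These functions are $C(1+|z|)$-Lipschitz in $h\in[0,1]$, so a finite grid of radii is enough. Together with (20) for $k=0$, this gives, with high probability,

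$$\sup_{\|x\|\le1,\ 0\le h\le1}|f_h(x)-\Psi_h(x)|\le p^4/2.$$

This proves (16). □
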